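# A Short Proof of Global Well-Posedness for the Age-Structured Chemostat with Substrate Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis, Theodosis and Krstic proved that the age-structured chemostat with substrate dynamics has a unique global weak solution and defines a control system. Their theorem covers bounded continuous age-dependent rates, a continuously differentiable growth rate, positive initial states compatible with the renewal condition, and all non-negative, measurable, locally bounded dilution rates. We give a short, self-contained proof under the same assumptions and for the same notion of solution. When the birth rate and the substrate uptake rate are both prescribed, the state is explicit and depends non-expansively on these rates. This leads to one integral inequality, which gives existence on an arbitrary bounded time interval, uniqueness and continuous dependence. No local existence theorem or continuation argument is needed, and the resulting Lipschitz estimate requires no bound on the input.

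**Keywords:** chemostat, age structure, weak solutions, successive approximations

## 1. Introduction

The chemostat is the standard model of a microbial culture that is continuously supplied with nutrient and continuously diluted (see [9]). Its natural control input is the dilution rate. When reproduction, mortality and consumption vary with the age of the cells, the population obeys a transport equation with a renewal boundary condition (see [7], [13]), coupled to an Ordinary Differential Equation (ODE) for the substrate. Models of this type can produce oscillations that the unstructured chemostat does not (see [11]).

Karafyllis, Theodosis and Krstic [5] identified a state space and a notion of weak solution for this system and proved global well-posedness. Their stability analysis in [6] rests on that result. The proof in [5], which is the only one we know for this theorem, starts with a contraction on a small ball and a short time interval, together with an explicit lower bound for the existence time. It then derives a priori estimates that keep the substrate away from both ends of its range. Finally, it joins local solutions and excludes a finite maximal existence time.

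Fixed-point methods for structured populations go back at least to Gurtin and MacCamy [4]. A general scheme is to prescribe the environment, solve a linear renewal problem for the population, and then solve a second fixed-point problem for the environment (see [3], and [2] for continuation). The closest instance is the size-structured consumer-resource model of [1], where the second problem is a contraction on an arbitrary time interval in a suitable norm. For related controlled models, see [12], which uses local contraction and continuation, and [14], which uses a weighted norm.

We also open the feedback loop, but we prescribe the birth rate and the uptake rate instead of the environment. No renewal equation then remains to be solved. The proof simplifies that of [5] in three ways.

1) One inequality, (4.7) below, gives both existence and continuous dependence. Its constant involves only the total population, which is bounded along the successive approximations themselves. The approximations therefore converge on the whole time interval, and the local theorem, the estimate of the existence time and the continuation argument all disappear.

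2) Strict positivity plays no part in the construction. It is checked once, for the limit, and for the population and the substrate together.

3) Cells are labelled by their date of birth. The weak formulation then follows from one integration. Uniqueness for the transport equation needs no smoothing of the input, and the semigroup property reduces to that of scalar ODEs.

The tools are classical: characteristics, Picard iteration, Gronwall's inequality and Scheffé's argument [8]. Inequality (4.7) is a version, for arbitrary paths, of the estimate that [5] derives for pairs of solutions. The use of variation of constants for the substrate in such an estimate appears, for constant inputs, in the proof of Lemma 1 of [6]. The first-zero argument for the birth rate and the test functions in the Appendix are adapted from [5]. Our contribution is an arrangement of these tools that makes the remaining steps unnecessary. No result of the cited papers is assumed.

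Section 2 recalls the model and Section 3 states the results. Section 4 gives the proofs, with one linear lemma proved in the Appendix. Section 5 concludes.

**Notation**

* $\mathbb{R}_+=[0,+\infty)$ and $c^+=\max(c,0)$. For $r=(x,y)\in\mathbb{R}^2$ we use the norm $|r|=|x|+|y|$.

* $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the norms of $L^1(\mathbb{R}_+)$ and $L^\infty(\mathbb{R}_+)$, and $\langle k,f\rangle=\int_0^{+\infty}k(a)f(a)\,da$.

* For a function $f$ of time and age, $f[t]$ is the function $a\mapsto f(t,a)$. States are written $w=(f,S)$, $\tilde w=(\tilde f,\tilde S)$, $w_0=(f_0,S_0)$, and so on.

## 2. The Age-Structured Chemostat Model

The age density $f(t,a)$ and the substrate concentration $S(t)$ are governed by

$$\frac{\partial f}{\partial t}(t,a)+\frac{\partial f}{\partial a}(t,a)=-(\beta(a)+D(t))f(t,a),\tag{2.1}$$

$$f(t,0)=\mu(S(t))\langle k,f[t]\rangle,\tag{2.2}$$

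$$\dot S(t)=D(t)(S_{in}-S(t))-\mu(S(t))\langle q,f[t]\rangle.\tag{2.3}$$

Here $S_{in}>0$ is the inlet concentration and the input $D\in L^\infty_{loc}(\mathbb{R}_+;\mathbb{R}_+)$ is the dilution rate. The assumptions of [5] are in force throughout:

* The mortality, birth and consumption moduli $\beta,k,q:\mathbb{R}_+\to\mathbb{R}_+$ are bounded and continuous, and neither $k$ nor $q$ is identically zero.
* The growth rate $\mu:\mathbb{R}_+\to\mathbb{R}_+$ is bounded and of class $C^1$, with $\mu(0)=0$ and $\mu(S)>0$ for $S>0$.

The state space is

$$X=\left\{(f,S)\in L^1(\mathbb{R}_+)\times(0,S_{in}):\ \begin{array}{c} f\in C^0(\mathbb{R}_+;(0,+\infty)),\ \lim_{a\to+\infty}f(a)=0,\\ f(0)=\mu(S)\langle k,f\rangle\end{array}\right\},\tag{2.4}$$

with the metric

$$d(w,\tilde w)=\|f-\tilde f\|_1+|S-\tilde S|.\tag{2.5}$$

For $w_0=(f_0,S_0)\in X$ we impose the initial condition

$$f[0]=f_0,\qquad S(0)=S_0.\tag{2.6}$$

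A *test function* on $[0,T]$ is a function $\varphi\in C^1([0,T]\times\mathbb{R}_+)$ such that $\varphi$ and $\frac{\partial\varphi}{\partial t}+\frac{\partial\varphi}{\partial a}$ are bounded. The following notion of solution is that of [5].

**Definition 1:** *A weak solution on $[0,T]$ with input $D$ and initial state $w_0\in X$ is a continuous map $w=(f,S):[0,T]\to X$ such that:*

*i) $f\in C^0([0,T]\times\mathbb{R}_+;(0,+\infty))$ and $S$ is absolutely continuous;*

*ii) (2.6) holds, (2.2) holds for every $t\in[0,T]$, and (2.3) holds for almost every $t\in[0,T]$;*

*iii) for every test function $\varphi$ and every $t\in[0,T]$,*

$$\begin{aligned}\langle\varphi[t],f[t]\rangle={}&\langle\varphi[0],f_0\rangle+\int_0^t f(s,0)\varphi(s,0)\,ds\\&+\int_0^t\!\!\int_0^{+\infty}\left(\frac{\partial\varphi}{\partial s}(s,a)+\frac{\partial\varphi}{\partial a}(s,a)-(\beta(a)+D(s))\varphi(s,a)\right)f(s,a)\,da\,ds.\end{aligned}\tag{2.7}$$

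Three constants of the model appear in the estimates:

$$M=\max_{0\le S\le S_{in}}\mu(S),\qquad L=\max_{0\le S\le S_{in}}|\mu'(S)|,\qquad \kappa=\|k\|_\infty+\|q\|_\infty.$$

## 3. Main Results

The results are numbered as their counterparts in [5], and all of them hold under the assumptions of Section 2. The first is global existence.

**Theorem 1:** *Let $w_0\in X$ and $D\in L^\infty_{loc}(\mathbb{R}_+;\mathbb{R}_+)$. For every $T>0$ there is a weak solution on $[0,T]$ with input $D$ and initial state $w_0$.*

The second is Lipschitz dependence on the initial state.

**Theorem 2:** *Let $w$ and $\tilde w$ be weak solutions on $[0,T]$ whose inputs agree almost everywhere on $[0,T]$. Put $F=\max_{s\in[0,T]}\|f[s]\|_1$ and $\chi=\kappa(M+LF)$. Then*

$$d(w(t),\tilde w(t))\le e^{\chi t}\,d(w(0),\tilde w(0))\quad\text{for all }t\in[0,T].\tag{3.1}$$

The constant obtained in [5] contains the additional term $\sup_{s\in[0,T]}D(s)$. Taking equal initial states in (3.1) gives uniqueness.

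**Corollary 1:** *The weak solution in Theorem 1 is unique.*

Solutions can also be restricted, shifted and joined. Write $(\delta_\tau D)(s)=D(\tau+s)$.

**Proposition 1:** *Let $0<\tau<T$. A map $w:[0,T]\to X$ is a weak solution with input $D$ if and only if its restriction to $[0,\tau]$ is a weak solution with input $D$ and $w(\tau+\cdot)$ is a weak solution on $[0,T-\tau]$ with input $\delta_\tau D$.*

By Corollary 1 and Proposition 1, the value at time $t$ of the solution in Theorem 1 is the same for all $T\ge t$. Denote it by $\phi(t,w_0;D)$. The same two results give

$$\phi(0,w_0;D)=w_0,\qquad \phi(t+\tau,w_0;D)=\phi\big(t,\phi(\tau,w_0;D);\delta_\tau D\big)\quad\text{for all }t,\tau\ge0.\tag{3.2}$$

By Theorem 2 and Definition 1, $\phi(t,w_0;D)$ is continuous in $(t,w_0)$ and depends on $D$ only through its restriction to $[0,t]$. In the language of [10], the chemostat is therefore a forward complete, time-invariant control system on $X$ with inputs in $L^\infty_{loc}(\mathbb{R}_+;\mathbb{R}_+)$.

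## 4. Proofs

We define one map from states to rates and another from rates to states. Lemma 2 shows that the weak solutions are the $X$-valued fixed points of their composition, and gives the inequality from which both theorems follow. Fix $T>0$ and $D\in L^\infty_{loc}(\mathbb{R}_+;\mathbb{R}_+)$.

**From states to rates.** Set $\mu(S)=0$ for $S<0$. On $(-\infty,S_{in}]$, the extended function takes values in $[0,M]$ and has Lipschitz constant $L$. The set

$$Y=L^1(\mathbb{R}_+;\mathbb{R}_+)\times(-\infty,S_{in}]$$

contains $X$ and is complete in the metric (2.5). The birth rate and the uptake rate of a state $w\in Y$ are the two components of

$$N(w)=\mu(S)\big(\langle k,f\rangle,\langle q,f\rangle\big)\in\mathbb{R}_+^2.\tag{4.1}$$

Since $\mu(S)f-\mu(\tilde S)\tilde f=(\mu(S)-\mu(\tilde S))f+\mu(\tilde S)(f-\tilde f)$, we have for all $w,\tilde w\in Y$

$$|N(w)|\le\kappa M\|f\|_1,\qquad |N(w)-N(\tilde w)|\le\kappa(M+L\|f\|_1)\,d(w,\tilde w).\tag{4.2}$$

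**From rates to states.** Call a pair $(w_0,r)$ *admissible* if $w_0\in X$, $r=(x,y)\in C^0([0,T];\mathbb{R}_+^2)$ and $x(0)=f_0(0)$. Label the cells by their date of birth $c=t-a$. Those born at date $c$ enter the model at time $c^+$ with density

$$u(c)=f_0(-c)\ \text{ for }c\le0,\qquad u(c)=x(c)\ \text{ for }0\le c\le T.$$

Define the path $\Lambda(w_0,r)=(f,S)$, for $t\in[0,T]$ and $c\le t$, by

$$f(t,t-c)=u(c)\exp\left(-\int_{c^+}^t(\beta(s-c)+D(s))\,ds\right),\tag{4.3}$$

$$S_{in}-S(t)=(S_{in}-S_0)\exp\left(-\int_0^tD(s)\,ds\right)+\int_0^t y(c)\exp\left(-\int_c^tD(s)\,ds\right)dc.\tag{4.4}$$

These are the unique absolutely continuous solutions of the scalar linear equations

$$\frac{d}{dt}f(t,t-c)=-(\beta(t-c)+D(t))f(t,t-c),\qquad \dot S(t)=D(t)(S_{in}-S(t))-y(t),\tag{4.5}$$

on $[c^+,T]$ and $[0,T]$, with initial values $u(c)$ and $S_0$, respectively.

The function $u$ is continuous because $x(0)=f_0(0)$. The formulas therefore show that $f$ is continuous and non-negative on $[0,T]\times\mathbb{R}_+$, that $f[0]=f_0$ and $f(t,0)=x(t)$, and that $S(t)<S_{in}$.

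All the exponentials in (4.3), (4.4) lie in $(0,1]$, and none depends on $(w_0,r)$. Integrating over $c$, we obtain for $w=\Lambda(w_0,r)$ and $\tilde w=\Lambda(\tilde w_0,\tilde r)$

$$\|f[t]\|_1\le\|f_0\|_1+\int_0^t|r(s)|\,ds,\qquad d(w(t),\tilde w(t))\le d(w_0,\tilde w_0)+\int_0^t|r(s)-\tilde r(s)|\,ds.\tag{4.6}$$

The first lemma, proved in the Appendix, connects (4.3) with the weak formulation.

**Lemma 1:** *Let $(w_0,r)$ be admissible and let $(f,S)=\Lambda(w_0,r)$.*

*(a) The function $f$ satisfies (2.7) for all test functions and all $t\in[0,T]$.*

*(b) The path $(f,S):[0,T]\to Y$ is continuous.*

*(c) If $\bar f\in C^0([0,T]\times\mathbb{R}_+)$ satisfies $\sup_t\|\bar f[t]\|_1<+\infty$ and $\bar f(\cdot,0)=x$, and has the property in (a), then $\bar f=f$.*

**Closing the loop.** Let $W$ be the set of continuous paths $w:[0,T]\to Y$ with $w(0)\in X$. For $w\in W$, the pair $(w(0),N\circ w)$ is admissible by (4.2) and (2.4). Hence we may define

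$$Pw=\Lambda(w(0),N\circ w).$$

We have $(Pw)(0)=w(0)$, and $Pw\in W$ by Lemma 1(b).

**Lemma 2:** *(a) A continuous map $w:[0,T]\to X$ is a weak solution with input $D$ if and only if $Pw=w$.*

*(b) Let $w,\tilde w\in W$, suppose that $\|f[s]\|_1\le F$ on $[0,T]$, and put $\chi=\kappa(M+LF)$. Then, for all $t\in[0,T]$,*

$$d\big((Pw)(t),(P\tilde w)(t)\big)\le d(w(0),\tilde w(0))+\chi\int_0^t d(w(s),\tilde w(s))\,ds.\tag{4.7}$$

**Proof:** (a) Put $(x,y)=N\circ w$. Since $w(t)\in X$, we have $f(t,0)=x(t)$, which is (2.2). Equation (2.3) is the second equation in (4.5). If $w$ is a weak solution, then $S$ is therefore given by (4.4), and $f$ is given by (4.3) by Lemma 1(c). Thus $Pw=w$.

Conversely, let $Pw=w$. Then (4.3) and (4.4) hold pointwise, since the profiles on both sides are continuous in age. These formulas give i) and ii) of Definition 1, and Lemma 1(a) gives iii).

(b) Insert the second inequality of (4.2) into the second inequality of (4.6). ◁

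**Proof of Theorem 2:** The two inputs define the same map $P$, and both solutions are fixed points of it. Apply Gronwall's inequality to (4.7). ◁

**Proof of Proposition 1:** By Lemma 2(a), a map $w:[0,T]\to X$ is a weak solution exactly when it is continuous and the functions $S$ and $t\mapsto f(t,t-c)$, $c<T$, are absolutely continuous solutions of (4.5) with $y(t)=\mu(S(t))\langle q,f[t]\rangle$. These conditions hold on $[0,T]$ if and only if they hold on both $[0,\tau]$ and $[\tau,T]$. The substitution $(t,c)\mapsto(t-\tau,c-\tau)$ turns the conditions on $[\tau,T]$ into those for $w(\tau+\cdot)$ with input $\delta_\tau D$. ◁

**Proof of Theorem 1:** *Step 1: $P$ has a fixed point starting at $w_0$.* Let $w^0(t)\equiv w_0$ and $w^{n+1}=Pw^n$. The first inequalities in (4.2) and (4.6) give

$$\|f^{n+1}[t]\|_1\le\|f_0\|_1+\kappa M\int_0^t\|f^n[s]\|_1\,ds.$$

By induction,

$$\|f^n[t]\|_1\le e^{\kappa Mt}\|f_0\|_1\le F:=e^{\kappa MT}\|f_0\|_1\quad\text{for all }n\ge0,\ t\in[0,T].$$

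Thus (4.7) applies to every iterate with the same constant $\chi=\kappa(M+LF)$. A second induction gives

$$d(w^{n+1}(t),w^n(t))\le\frac{(\chi t)^n}{n!}\max_{s\in[0,T]}d(w^1(s),w_0).$$

These bounds are summable and $Y$ is complete. Hence $w^n$ converges uniformly to a path $w\in W$ with $w(0)=w_0$ and $\|f[t]\|_1\le F$. Inequality (4.7), applied to $w^n$ and $w$, shows that $Pw^n\to Pw$. Therefore $w=Pw$. In other words, $w$ is given by (4.3), (4.4) with $(x,y)=N\circ w$.

*Step 2: The fixed point takes values in $X$.* The functions $x$ and $S$ are continuous and are positive at $t=0$. Suppose that $\min(x,S)$ has a first zero $\tau\in(0,T]$.

On $[0,\tau]$ we have $0\le S<S_{in}$, so $\mu(S)\le LS$, and (4.5) gives $\dot S\ge-y\ge-\chi S$ almost everywhere. Hence $S(\tau)\ge e^{-\chi\tau}S_0>0$. Moreover, $u>0$ on $(-\infty,\tau)$, so (4.3) gives $f(\tau,a)>0$ for all $a>0$. Since $k$ is continuous, non-negative and not identically zero,

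$$x(\tau)=\mu(S(\tau))\langle k,f[\tau]\rangle>0.$$

This contradicts the choice of $\tau$.

Thus $x>0$ and $0<S<S_{in}$ on $[0,T]$, and $f>0$ by (4.3). We also have $f(t,0)=x(t)=\mu(S(t))\langle k,f[t]\rangle$. Finally, $f(t,a)\le f_0(a-t)$ for $a\ge t$, so $f(t,a)\to0$ as $a\to+\infty$. Therefore $w(t)\in X$ for all $t\in[0,T]$, and $w$ is a weak solution by Lemma 2(a). ◁

## 5. Conclusions

Global well-posedness of the age-structured chemostat, in the setting of [5], follows from two features of the model. First, the population and the substrate deficit $S_{in}-S$ are created at the rates $N(w)$ and can only decay afterwards, which gives (4.6). Second, these rates grow at most linearly with the total population, and so does their Lipschitz constant, which is (4.2). The dilution rate enters only through decay factors. This is why it is absent from the constants and why its lack of regularity causes no extra work.

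## References

[1] C. Barril, À. Calsina, O. Diekmann and J. Z. Farkas, "On the Formulation of Size-Structured Consumer Resource Models (with Special Attention for the Principle of Linearised Stability)", arXiv:2111.09678, 2021.

[2] O. Diekmann and Ph. Getto, "Boundedness, Global Existence and Continuous Dependence for Nonlinear Dynamical Systems Describing Physiologically Structured Populations", *Journal of Differential Equations*, 215, 2005, 268–319.

[3] O. Diekmann, M. Gyllenberg, H. Huang, M. Kirkilionis, J. A. J. Metz and H. R. Thieme, "On the Formulation and Analysis of General Deterministic Structured Population Models. II. Nonlinear Theory", *Journal of Mathematical Biology*, 43, 2001, 157–189.

[4] M. E. Gurtin and R. C. MacCamy, "Non-Linear Age-Dependent Population Dynamics", *Archive for Rational Mechanics and Analysis*, 54, 1974, 281–300.

[5] I. Karafyllis, D. Theodosis and M. Krstic, "The Age-Structured Chemostat with Substrate Dynamics as a Control System", arXiv:2511.09963, 2025.

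[6] I. Karafyllis, D. Theodosis and M. Krstic, "Global Stability Analysis of the Age-Structured Chemostat With Substrate Dynamics", arXiv:2603.25276, 2026.

[7] A. G. McKendrick, "Applications of Mathematics to Medical Problems", *Proceedings of the Edinburgh Mathematical Society*, 44, 1926, 98–130.

[8] H. Scheffé, "A Useful Convergence Theorem for Probability Distributions", *Annals of Mathematical Statistics*, 18, 1947, 434–438.

[9] H. L. Smith and P. Waltman, *The Theory of the Chemostat*, Cambridge University Press, 1995.

[10] E. D. Sontag, *Mathematical Control Theory*, 2nd Edition, Springer, 1998.

[11] D. Toth and M. Kot, "Limit Cycles in a Chemostat Model for a Single Species with Age Structure", *Mathematical Biosciences*, 202, 2006, 194–217.

[12] L. S. Wang and J. Yu, "Optimal Harvesting of Size-Structured Populations with Environmental Feedback and Fixed Recruitment Flux", arXiv:2607.03790, 2026.

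[13] G. F. Webb, *Theory of Nonlinear Age-Dependent Population Dynamics*, Marcel Dekker, 1985.

[14] J. Yu, L. S. Wang and Y. Liang, "Bilinear Control of Age–Space Structured Populations", arXiv:2607.01347, 2026.

## Appendix

**Proof of Lemma 1:** (a) Let $G(s,a)$ be the integrand of the double integral in (2.7). It is the product of $f$ and an essentially bounded function, so it is integrable on $[0,T]\times\mathbb{R}_+$ by (4.6). For $c<t$, the function $s\mapsto(f\varphi)(s,s-c)$ is absolutely continuous on $[c^+,t]$, and by (4.5) its derivative is $G(s,s-c)$ almost everywhere. Hence

$$(f\varphi)(t,t-c)=u(c)\,\varphi(c^+,c^+-c)+\int_{c^+}^tG(s,s-c)\,ds.$$

Integrate over $c\in(-\infty,t)$. The left side gives $\langle\varphi[t],f[t]\rangle$. The first term on the right gives $\langle\varphi[0],f_0\rangle$ from $c<0$ and $\int_0^tf(s,0)\varphi(s,0)\,ds$ from $c>0$. By Fubini's theorem and the substitution $a=s-c$, the last term gives the integral of $G$ over $[0,t]\times\mathbb{R}_+$. This is (2.7).

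(b) The function $S$ is continuous by (4.4). Since $f\ge0$, equation (2.7) with $\varphi\equiv1$ shows that $t\mapsto\|f[t]\|_1$ is continuous. Following Scheffé [8], write

$$\|f[t]-f[\tau]\|_1=\|f[t]\|_1-\|f[\tau]\|_1+2\int_0^{+\infty}\big(f(\tau,a)-f(t,a)\big)^+da.$$

The last integrand is at most $f(\tau,a)$ and tends to zero pointwise as $t\to\tau$. By dominated convergence, $\|f[t]-f[\tau]\|_1\to0$.

(c) Put $h=f-\bar f$. For $g\in C^1(\mathbb{R})$ with compact support, let

$$\varphi(t,a)=g(t-a)\exp\left(\int_0^a\beta(l)\,dl\right).$$

This function is of class $C^1$ and has compact support in $[0,T]\times\mathbb{R}_+$, so it is a test function. It satisfies $\frac{\partial\varphi}{\partial t}+\frac{\partial\varphi}{\partial a}=\beta\varphi$. Subtract the identities (2.7) for $f$ and $\bar f$. The initial and boundary terms cancel, and the continuous function $m(t)=\langle\varphi[t],h[t]\rangle$ satisfies

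$$m(t)=-\int_0^tD(s)m(s)\,ds.$$

By Gronwall's inequality, $m\equiv0$. Since $g$ is arbitrary, for each $t$ the continuous function $a\mapsto h(t,a)\exp\left(\int_0^a\beta(l)\,dl\right)$ has zero integral against every compactly supported $C^1$ function. Hence $h\equiv0$. ◁
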